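# STOCHASTIC FIRST-ORDER METHODS WITH CONSTRAINT PROJECTIONS IN ARBITRARY ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study subgradient and proximal methods that project onto one of $m$ convex constraint sets per iteration, in an arbitrary and possibly adversarial order. Our main result is geometric. For fixed $n$ and $m$, the squared displacement caused by any $T$ projections onto $m$ closed convex sets in $\Re^n$ is at most $T^{o(1)}$ times the sum of the squared steps. The classical factor is $T$. When the dimension is unrestricted, we show that for large $T$ the best factor lies between $T^{1-\mathcal O(\log m/m)}$ and $C_mT^{1-1/m}$. We apply the first bound to convex problems in $\Re^n$ with linearly regular constraints, unbiased Lipschitz sample functions, and relaxation parameters bounded away from $0$ and $2$. With stepsizes $k^{-a}$, $1/2<a\le1$, the iterates converge almost surely to a solution under every order that revisits each constraint within $\mathcal O(k^\theta)$ iterations, provided $\theta<2a-1$. Convergence can fail for every $\theta>2a-1$. If each constraint appears in every $M$ consecutive iterations, a suitable constant stepsize gives an expected error of order $M^{1/2+o(1)}/\sqrt K$ after $K$ iterations, for fixed $n$ and $m$. For this method the exponent of $M$ is optimal.

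**Key words.** projection methods, stochastic subgradient, linear regularity, arbitrary sampling, products of projections

**AMS subject classifications.** 90C25, 90C15, 47H09

## 1. Introduction

We are concerned with the problem

$$\min\ f(x)=\mathbf E[f_v(x)]\qquad\text{subject to}\quad x\in X=\cap_{i=1}^mX_i, \tag{1}$$

where the functions $f_v$ are convex and the sets $X_i\subset\Re^n$ are closed and convex. Wang and Bertsekas [WB16] analyzed the iteration

$$z_k=x_k-\alpha_kg_k,\qquad x_{k+1}=z_k-\beta_k\big(z_k-\Pi_{w_k}z_k\big). \tag{2}$$

Here $\Pi_i$ is the projection onto $X_i$, and $g_k$ is a subgradient of $f_{v_k}$ at a point $\bar x_k\in\{x_k,x_{k+1}\}$. The two choices give a subgradient step and a proximal step, respectively. Under linear regularity of the sets, they proved convergence for four ways of choosing $w_k$: nearly independent, most distant, cyclic, and Markov. Their aim was a theory that would also accommodate other sampling schemes.

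We ask what remains true when the order has no structure at all, and we know only how long a constraint can go unvisited. Suppose that each index occurs in a window of $M$ iterations. To show progress toward $X$, one must rule out that the iterate drifts from one set to the next by many tiny steps. The usual tool is the Cauchy–Schwarz inequality

$$\|x_M-x_0\|^2\le M\sum_{k=1}^M\|x_k-x_{k-1}\|^2. \tag{3}$$

It shows that $\mathcal O(M)$ windows, or $\mathcal O(M^2)$ projections, halve the distance to $X$. The window length is thus paid for twice. We determine, up to lower-order terms in the exponent, when the second payment is necessary.

Our first contribution is that it is unnecessary in fixed dimension. For projections onto $m$ arbitrary closed convex sets in $\Re^n$, the factor $M$ in (3) can be replaced by $C(n,m,\epsilon)M^\epsilon$, for every $\epsilon>0$ (Theorem 1). The constant depends neither on the sets nor on the order.

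Our second contribution is that the opposite holds in high dimension. For a fixed number $m$ of sets, the best dimension-free factor grows with an exponent between $1-\mathcal O(\log m/m)$ and $1-1/m$ (Theorem 2). For linearly regular sets, halving the distance to $X$ therefore takes $M^{1+o(1)}$ projections in fixed dimension, but can take $M^{2-\mathcal O(\log m/m)}$ projections in general (Theorem 3).

Our third contribution concerns (2), under the assumptions of section 2. For stepsizes $k^{-a}$ and gaps $\mathcal O(k^\theta)$ between visits, the threshold for almost sure convergence is $\theta=2a-1$. For gaps at most $M$, the error is of order $M^{1/2+o(1)}/\sqrt K$ (Theorem 4 and Proposition 1). The same arguments based on (3) give only $\theta<a-1/2$ and $M/\sqrt K$. These results determine exponents. The constants that we obtain grow very rapidly with $n$, $m$, and $1/\epsilon$.

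**Related works.** Optimization with randomly selected constraints was developed in [Ned11], [WB16], and [WCLG15]; see [NRP19] for the feasibility problem. Linear convergence for orders with bounded gaps is classical [BB96]. Its dependence on the gap comes from estimates of the form (3), as does that of [WB16, Lemma 8].

Unrestricted orders have mostly been studied under regularity of *every subfamily* of the sets; see Bauschke [Bau95] and Güntürk and Thao [GT19]. We assume regularity of the full family only. The closest predecessors of Theorem 1 are due to Kirchheim, Kopecká, and Müller [KKM09], [KKM11]. For lines and for linear subspaces of $\Re^n$, they obtained bounds that depend neither on the length of the sequence nor on the angles. No such bound holds for convex sets, as an example in section 3 shows.

In Hilbert space, Sakai [Sak95] used an inequality of the form (3), with a bounded factor, to prove norm convergence of quasi-periodic products of projections onto subspaces. The divergent products of Paszkiewicz [Pas12] and Kopecká and Müller [KM14] imply that the factor is unbounded for general orders. We know of no earlier polynomial lower bound for a fixed number of sets.

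Several of our devices are borrowed. Induction on the number of sets that occur in a product goes back to Amemiya and Ando [AA65]. The flags of section 4 resemble logarithmic encodings of disjunctions in integer programming [VN11]. Section 5 uses Schoenberg's Gaussian embedding [Sch38]. The separation of feasibility and optimality in section 6 follows [WB16].

**Outline.** Section 2 gives the assumptions and basic inequalities. Section 3 proves the displacement bound in fixed dimension, and section 4 treats unrestricted dimension. Section 5 derives the progress toward feasibility under an arbitrary order. Section 6 proves the convergence results and their sharpness, and section 7 concludes.

**Notation.** We write $x'y$ for the inner product and $\|x\|$ for the Euclidean norm. The projection onto $X$ is $\Pi$, and $\mathrm d(x)=\|x-\Pi x\|$. The optimal value and solution set of (1) are $f^*$ and $X^*$. The value of a constant $C$ may change from line to line.

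## 2. Assumptions and preliminaries

The following assumptions are used only in sections 5 and 6. Let $\{\mathcal F_k\}$ be a filtration such that $x_k$ is $\mathcal F_k$-measurable and $v_k,w_k,g_k$ are $\mathcal F_{k+1}$-measurable. Thus $w_k$ may depend on the entire past and on $v_k$.

**Assumption 1.** *The set $X^*$ is nonempty. Each $f_v$ is convex and Lipschitz on $\Re^n$ with constant $G(v)$. For some $L>0$ and all $k$ and $x$, with probability 1,*

$$\mathbf E[f_{v_k}(x)\mid\mathcal F_k]=f(x),\qquad \mathbf E[G(v_k)^2\mid\mathcal F_k]\le L^2.$$

This is more restrictive than the linear growth of subgradients allowed in [WB16].

**Assumption 2.** *For some $\beta\in(0,1]$, we have $\beta\le\beta_k\le2-\beta$ for all $k$.*

**Assumption 3 (linear regularity).** *For some $\eta\ge1$ and all $x$, we have $\mathrm d^2(x)\le\eta\max_i\operatorname{dist}^2(x,X_i)$.*

For a finite sequence $x_0,\dots,x_T$, write $r_k=x_k-x_{k-1}$. Each step $k$ carries an index $w_k$, which we call its *color*. The sequence is a *projection sequence* if there are closed convex sets $C_i$ such that $x_k$ is the projection of $x_{k-1}$ onto $C_{w_k}$. This holds if and only if

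$$r_k'(x_k-x_l)\le0\qquad\text{whenever }w_k=w_l. \tag{4}$$

Indeed, necessity follows from the variational characterization of the projection. For sufficiency, take $C_i=\operatorname{conv}\{x_l:w_l=i\}$.

Our induction requires a larger class of sequences.

**Definition 1.** *An $m$-chain consists of points $x_0,\dots,x_T$, colors $w_k\in\{1,\dots,m\}$, costs $e_k\ge0$, and nonempty closed convex sets $C_1,\dots,C_m$, such that for $k=1,\dots,T$,*

$$\|r_k\|^2\le e_k,\qquad \operatorname{dist}^2(x_k,C_{w_k})\le e_k,\qquad r_k'(x_k-y)\le e_k\quad\forall\,y\in C_{w_k}. \tag{5}$$

Relaxed projections with parameters $\beta_k\in[\beta,2-\beta]$ form a chain with $e_k=\|r_k\|^2/\beta^2$. To see this, let $p$ be the projection of $x_{k-1}$ onto $C_{w_k}$. Then $x_k-p=(1-1/\beta_k)r_k$, and $r_k'(p-y)\le0$ for all $y\in C_{w_k}$.

For an interval of steps $I=(a,b]$, define

$$e(I)=\sum_{k\in I}e_k,\qquad \operatorname{diam}I=\operatorname{diam}\{x_a,\dots,x_b\},\qquad \psi_I(y)=\|x_b-y\|^2-\|x_a-y\|^2.$$

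The function $\psi_I$ is additive over adjacent intervals. For a single step, (5) gives

$$\psi_{\{k\}}(y)=2r_k'(x_k-y)-\|r_k\|^2\le2e_k+2\|r_k\|\operatorname{dist}(y,C_{w_k})-\|r_k\|^2. \tag{6}$$

For a projection sequence, the term $2e_k$ can be omitted. We also define

$$V(I)=e(I)+\max\sum_j(\operatorname{diam}I_j)^2,$$

where the maximum is over the partitions of $I$ into intervals $I_j$. Then $(\operatorname{diam}I)^2\le V(I)$, and $\sum_jV(I_j)\le V(I)$ for every such partition.

Finally, any sequence can be split from left to right into *rounds*, each being a shortest interval that contains all $m$ colors. What is left at the end is a *remainder* in which some color is missing.

## 3. The displacement theorem

**Theorem 1 (displacement theorem).** *For all $n$, $m$, $\beta\in(0,1]$, and $\epsilon>0$, there is a constant $C$ with the following property. Let $x_0,\dots,x_T$ be obtained by relaxed projections, with parameters in $[\beta,2-\beta]$, onto any $m$ nonempty closed convex subsets of $\Re^n$, in any order. Then*

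$$\max_{k,l}\|x_k-x_l\|^2\le CT^\epsilon\sum_{k=1}^T\|x_k-x_{k-1}\|^2.$$

The sets need not intersect. We cannot take $\epsilon=0$, as an exponential curve in the spirit of [Hun04] shows. Starting at the origin of the plane, alternate between $\{(u,z):z\ge e^{-u}\}$ and $\{z=0\}$. The $t$th pair of steps satisfies $u_t-u_{t-1}=e^{-2u_t}$, and its squared steps sum to at most $3(u_t-u_{t-1})$. Since $u_t\ge te^{-2u_t}$, the factor after $t$ pairs is at least $u_t/3\ge(\log t)/9$.

The proof of Theorem 1 rests on two facts. First, whole rounds behave like single steps of a new chain with boundedly many colors. Second, as long as the sequence keeps moving, its rounds stay near one hyperplane. We may therefore trade one dimension for more colors. The first fact holds in any dimension.

**Lemma 1 (coarsening).** *For all $m$ and $\epsilon>0$, there are constants $\bar m$, $C$, and $T_0$ with the following property. Take an $m$-chain of length at most $T$, where $T\ge T_0$, and nonempty intervals $I_j=(a_j,b_j]$. Let $v_j\ge V(I_j)$ be positive numbers with $\max_jv_j\le T^2\min_jv_j$. Then the intervals can be given $\bar m$ colors so that, whenever $I_j$ and $I_l$ have the same color,*

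$$v_l\le T^\epsilon v_j,\qquad (x_{b_j}-x_{a_j})'(x_{b_j}-x_{b_l})\le CT^\epsilon v_j.$$

*Proof.* Fix an integer $q\ge3/\epsilon$. Let $T_0=2^{q^2}$, $\rho=T^{1/q^2}$, and $B=\lceil T^{1/q}\rceil$. Then $\rho\ge2$ and $B\le\rho^{q+1}$. Subdivide each $I_j$ into a tree of nonempty intervals. The root $I_j$ has height $q$, the nodes of height $0$ are single steps, and a node of height $h\ge1$ is partitioned into at most $B$ children of height $h-1$.

We assign a *type* to each node and a function $\Phi_\tau\ge0$ to each type $\tau$. The type of a single step is its color $i$, and $\Phi_i(y)=\operatorname{dist}^2(y,C_i)$. For a node of positive height, let $N_\sigma$ be its number of children of type $\sigma$, rounded up to a power of $\rho$ if it is nonzero. Its type is the vector $\tau=(N_\sigma)_\sigma$, and

$$\Phi_\tau(y)=\inf_z\Big\{\|y-z\|^2+\sum_\sigma N_\sigma\Phi_\sigma(z)\Big\}.$$

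Each $N_\sigma$ takes at most $q+3$ values. The number of types is therefore bounded in terms of $m$ and $q$.

We claim that a node $I=(a,b]$ of height $h$ and type $\tau$ satisfies, for all $y$,

$$\psi_I(y)\le\Phi_\tau(y)+(h+2)V(I), \tag{7}$$

$$\Phi_\tau(y)\le2\|y-x_b\|^2+2(h+1)B\rho^hV(I). \tag{8}$$

For $h=0$, these follow from (6) and (5). Let $h\ge1$. Since $\psi_I$ is affine with gradient $-2(x_b-x_a)$, the induction hypothesis gives, for every $z$,

$$\psi_I(y)\le\psi_I(z)+\|y-z\|^2+V(I)\le\sum_\sigma N_\sigma\Phi_\sigma(z)+\|y-z\|^2+(h+2)V(I).$$

This proves (7). For (8), take $z=x_b$ in the infimum. Rounding increases each count by a factor of at most $\rho$, so

$$\Phi_\tau(y)\le\|y-x_b\|^2+\rho\big(2B(\operatorname{diam}I)^2+2hB\rho^{h-1}V(I)\big).$$

This implies (8). Note that the factor $B$ does not compound over the levels.

Divide the numbers $v_j$ into at most $2q+1$ classes, within each of which ratios are at most $T^{1/q}$. Color $I_j$ by its type and the class of $v_j$. If $I_j$ and $I_l$ have the same color, apply (7) to $I_j$ and (8) to $I_l$, both at $y=x_{b_l}$:

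$$\psi_{I_j}(x_{b_l})\le2(q+1)B\rho^qv_l+(q+2)v_j\le CT^{3/q}v_j.$$

The inner product in the lemma equals $\frac12\big(\psi_{I_j}(x_{b_l})+\|x_{b_j}-x_{a_j}\|^2\big)$, so the result follows. ∎

*Proof of Theorem 1.* We show that for every $\epsilon>0$, every $m$-chain in $\Re^n$ of length at most $T$ satisfies

$$D^2\le C(n,m,\epsilon)\,T^\epsilon E, \tag{9}$$

where $D$ is its diameter and $E=\sum_ke_k$. This is trivial for $n=0$. It is also trivial for $m=0$, since there are then no steps. Assume (9) for the pair $(n,m-1)$ and for all pairs $(n-1,\bar m)$. It suffices to prove it for $(n,m)$ with $3\epsilon$ in place of $\epsilon$. We may assume that $T$ is large and $D>0$.

*Step 1 (split into rounds).* Let $I_1,\dots,I_J$ be the rounds. Any subinterval of a round or of the remainder misses a color once its last step is removed. By induction, $V(I)\le CT^\epsilon e(I)$ for each round and for the remainder. Put $\delta_j=V(I_j)^{1/2}$, so that

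$$\sum_j\delta_j^2\le CT^\epsilon E. \tag{10}$$

We may assume that $\sqrt E$, all the $\delta_j$, and the diameter of the remainder are at most $D/100$, since otherwise (9) already holds. In particular, $J\ge1$.

Replace $C_i$ by the convex hull of the projections onto $C_i$ of the points $x_k$ with $w_k=i$. This preserves (5). The new sets are compact and lie within distance $2D$ of $x_0$. Let $P_0=x_0$, and let $P_j$ be the last point of round $j$. Then

$$\operatorname{dist}(P_j,C_i)\le2\delta_j\qquad\forall\,i,\ j\ge1. \tag{11}$$

*Step 2 (find a hyperplane).* Consider the coercive convex function

$$h(y)=\max_i\max_{\|\nu\|=1}\Big(\nu'y-\max_{z\in C_i}\nu'z\Big).$$

It satisfies $h(y)\le\max_i\operatorname{dist}(y,C_i)$. Let $y^*$ minimize $h$, and put $\sigma=\max\{0,-h(y^*)\}$.

The subdifferential $\partial h(y^*)$ contains $0$ and is the convex hull of the unit vectors that attain the maximum at $y^*$. By Carathéodory's theorem, there are such vectors $\nu_0,\dots,\nu_n$ and convex weights with $\sum_s\lambda_s\nu_s=0$ and $\lambda_0\ge1/(n+1)$. For every $s$, we have $\nu_s'(y-y^*)\le h(y)-h(y^*)$. Hence

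$$|\nu_0'(y-y^*)|\le n\big(h(y)-h(y^*)\big).$$

Together with (11), this gives

$$|\nu_0'(P_j-y^*)|\le n(2\delta_j+\sigma),\qquad j\ge1. \tag{12}$$

*Step 3 (a round much smaller than $\sigma$ stops the motion).* Suppose that $\sigma>0$. The ball of radius $\sigma$ around $y^*$ then lies in every $C_i$. By (5),

$$r_k'(x_k-y^*)+\sigma\|r_k\|\le e_k.$$

The identity in (6) shows that $\sum_kr_k'(x_k-y^*)\ge-\frac12\|x_0-y^*\|^2\ge-2D^2$. Therefore $\sigma\sum_k\|r_k\|\le3D^2$.

If some round has $\delta_j<\sigma/200$, then (6) and (11) show that every later point satisfies

$$\|x_b-P_j\|^2\le2E+4\delta_j\sum_k\|r_k\|\le D^2/16.$$

Let $\bar J$ be the number of rounds before the first such round. If there is none, as is the case when $\sigma=0$, let $\bar J=J$. Every $x_k$ is within $0.26D$ of one of $P_0,\dots,P_{\bar J}$. Using also (12), we obtain

$$\operatorname{diam}\{P_0,\dots,P_{\bar J}\}\ge D/3,\qquad|\nu_0'(P_j-y^*)|\le202n\delta_j\quad(1\le j\le\bar J). \tag{13}$$

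*Step 4 (reduce the dimension).* Let $S=\sum_{j\le\bar J}\delta_j^2$, which is positive by (13). Apply Lemma 1 to the first $\bar J$ rounds, with $v_j=\delta_j^2+S/T$. Let $Y_j$ be the orthogonal projection of $P_j$ onto $\nu_0^\perp$. For rounds $j$ and $l$ of the same color, (13) gives

$$(Y_j-Y_{j-1})'(Y_j-Y_l)\le(P_j-P_{j-1})'(P_j-P_l)+202n\delta_j(\delta_j+\delta_l)\le CT^\epsilon v_j.$$

Thus the $Y_j$ form an $\bar m$-chain in dimension $n-1$, with costs $CT^\epsilon v_j$. Its sets are the convex hulls of the points of each color. Since $\sum_jv_j\le2S$, the induction hypothesis and (10) bound its squared diameter by $CT^{3\epsilon}E$.

By (13), the extent of $P_0,\dots,P_{\bar J}$ in the direction $\nu_0$ is at most $C\sqrt S$. The first inequality in (13) now gives $D^2\le CT^{3\epsilon}E$. ∎

## 4. Displacement in unrestricted dimension

Let $\Gamma_m(T)$ be the supremum of $\max_{k,l}\|x_k-x_l\|^2/\sum_k\|r_k\|^2$ over all nonconstant projection sequences with at most $m$ colors and at most $T$ steps, in Euclidean spaces of any dimension.

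**Theorem 2.** *There is an absolute constant $c$ such that, for each $m\ge2$ and all sufficiently large $T$,*

$$T^{1-c\log m/m}\le\Gamma_m(T)\le C_mT^{1-1/m}.$$

*The upper bound holds for all $T\ge1$.*

### 4.1. The upper bound

We prove the following by induction on $m$. If all steps have norm at most $1$ and $\sum_k\|r_k\|\le A$, where $A\ge1$, then the diameter is at most $C_mA^{1-1/m}$. For $m=1$, only the first step can be nonzero.

Let $m\ge2$. By induction, a round or remainder whose step norms sum to $A_j$ has diameter at most $C\max\{A_j,1\}^{1-1/(m-1)}$. The rounds with $A_j>A^{(m-1)/m}$ therefore have total diameter at most $CA^{1-1/m}$. The same bound holds for the remainder.

Consider the first round, if any, with $A_j\le A^{(m-1)/m}$. Its diameter $\delta$ is at most $CA^{(m-2)/m}$, and its last point is within $\delta$ of every set. By (6), all later points are within $\sqrt{2\delta A}\le CA^{1-1/m}$ of that point. This completes the induction. To obtain the upper bound, normalize $\sum_k\|r_k\|^2=1$ and take $A=\sqrt T$. ∎

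### 4.2. Clocks

With $K$ colors, we can move along a line in $K$ equal steps. To use fewer colors, we let one projection sequence drive another, and we store color information in extra coordinates. Driving requires some slack in (4).

**Definition 2.** *Consider points $y_0,\dots,y_T$, colors $w_k$, and outputs $0=s_0\le\dots\le s_T$. Put $r_k=y_k-y_{k-1}$ and $\sigma_k=s_k-s_{k-1}$, and assume $\sigma_k\le\|r_k\|\le1$. For $1\le k,l\le T$, let*

$$Q(k,l)=r_k'(y_k-y_l)+\mathbf 1_{\{l<k\}}\,\sigma_k(s_k-s_{l-1}).$$

*These data form a clock if $Q(k,l)\le0$ whenever $w_k=w_l$. Its stroke is $s_T$.*

For a clock, the points $(y_k,s_k)$ satisfy (4). A clock with $m$ colors therefore gives

$$\Gamma_m(T)\ge s_T^2/(2T). \tag{14}$$

We also need a relaxed notion. In a *$\Lambda$-clock*, some coordinates are designated as *flags*, and each flag $\varphi$ has an amplitude $A_\varphi\ge1/2$. Each color $i$ has a set $F_i$ of flags. For each step $k$ of color $i$, we require

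$$y_{k-1}(\varphi)=y_k(\varphi)\in\{-A_\varphi,A_\varphi\}\qquad\forall\,\varphi\in F_i.$$

For two steps of color $i$, the inequality in Definition 2 is replaced by

$$Q(k,l)\le\Lambda\|r_k\|\,D(k,l),\qquad D(k,l)=\sum_{\varphi\in F_i}|y_k(\varphi)-y_l(\varphi)|. \tag{15}$$

Condition (15) is unchanged when points and outputs are multiplied by the same positive number. Steps with $r_k=0$ may always be deleted.

The next lemma multiplies strokes, while the number of colors grows only additively and $\Lambda$ stays fixed.

**Lemma 2 (composition).** *Suppose that we are given*

- *a $\Lambda$-clock with $N$ colors, $F$ flags, length $T$, and stroke $S$;*
- *a clock with at most $\bar m$ colors, length $K\le\Lambda/2$, and stroke $s\ge2$.*

*Let $b=\lceil\log_2\bar m\rceil+1$. Then there is a $\Lambda$-clock with at most $N+2b$ colors, $F+b$ flags, length at most $2K(b+1)T$, and stroke $sS/2$.*

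*Proof.* Denote the second, inner, clock by $(y_k,s_k)$. Close it into a loop by setting $y_{K+k}=y_K+y_0-y_k$ and $s_{K+k}=s$ for $1\le k\le K$, using a second copy of its colors. The result is a clock with at most $2^b$ colors and diameter at most $K$. Since $s\le K$, its function $Q_{\rm in}$ satisfies

$$Q_{\rm in}(k,l)\le2K\|r_k\|\,\mathbf 1_{\{w_k\ne w_l\}}. \tag{16}$$

Delete the zero steps of the first, outer, clock, and multiply its points and outputs by $s$. Call the result $(Y_j,S_j)$, with steps $R_j$ and functions $Q_{\rm out}$ and $D_{\rm out}$. Put

$$U_j=\frac{R_j}{\|R_j\|},\qquad\mu_j=\frac{S_j-S_{j-1}}{\|R_j\|}\in[0,1],\qquad\rho_{jk}=\min\{\|R_j\|,\,s-s_k\}.$$

Then $\rho_{j0}=\|R_j\|$ and $\rho_{j,2K}=0$. Replace outer step $j$ by $2K$ steps of the same color, passing through the points

$$\big(Y_j-\rho_{jk}U_j,\ \sqrt2\,y_k\big)\quad\text{with outputs}\quad S_j-\mu_j\rho_{jk},\qquad k=0,\dots,2K.$$

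Step $(j,k)$ is the vector $(\tau U_j,\sqrt2\,r_k)$, where $\tau=\rho_{j,k-1}-\rho_{jk}\in[0,\sigma_k]$. Its norm is at most $\sqrt3$ and is at least its output increment $\mu_j\tau$.

Take two steps $(j,k)$ and $(i,l)$ of the same outer color. Their value of $Q$ is the sum of the output term and

$$\tau U_j'(Y_j-Y_i)+\tau\big(\rho_{il}U_j'U_i-\rho_{jk}\big)+2r_k'(y_k-y_l).$$

If $\tau>0$, then $\rho_{jk}=s-s_k$, while always $\rho_{il}\le s-s_l$. The middle term is therefore at most $\mathbf 1_{\{l<k\}}\sigma_k(s_k-s_{l-1})$. The output term is at most $\tau\mu_j(S_j-S_{i-1})$ if $i<j$. It is at most $\sigma_k(s_k-s_{l-1})$ if $i=j$ and $l<k$, and it is zero otherwise. Hence

$$Q\le\frac{\tau}{\|R_j\|}Q_{\rm out}(j,i)+2Q_{\rm in}(k,l)\le\Lambda\tau D_{\rm out}(j,i)+2Q_{\rm in}(k,l).$$

Now multiply points and outputs by $1/2$. All steps have norm at most $1$, and the old flags have amplitudes at least $s/4\ge1/2$. The flags of each color remain constant during its steps. By (16), condition (15) holds when the inner colors agree. When they differ, it fails by at most $2K$ times the norm of the step.

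To remove this excess, add $b$ flags of amplitude $1/2$, and encode the inner colors by distinct vectors in $\{\pm1/2\}^b$. Before each step, insert $b$ steps that set these flags, one at a time, to the code of its inner color. Add the new flags to $F_i$ for every old color $i$. Different inner colors now increase $D$ by at least $1$, which covers the excess because $\Lambda\ge2K$.

Give each inserted step a new color $(\varphi,\pm)$, recording the flag and its final sign. These colors have empty flag sets, and their steps leave the output unchanged. Two steps of such a color have $Q=0$, because they move only coordinate $\varphi$ and end with the same value of it. ∎

The relaxation in (15) can be removed at a cost that is polynomial in $\Lambda$ and $F$, and independent of the length.

**Lemma 3 (removal of the relaxation).** *Let $\Lambda\ge1$ be an integer. Given a $\Lambda$-clock with $N$ colors, $F$ flags, length $T$, and stroke $S$, there is a clock with at most $N+2F$ colors, length at most $64\Lambda(F+1)T$, and stroke $S/(64\Lambda(F+1))$.*

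*Proof.* Put $\lambda=1/(64\Lambda)$ and delete the zero steps. Keep the steps whose color has no flags, and multiply their output increments by $\lambda$.

Consider a step $k$ of a color $i$ with $n_i=|F_i|\ge1$. Let $u_k=r_k/\|r_k\|$. Let $\xi_k$ have the entries $\operatorname{sign}y_k(\varphi)$ on $F_i$ and zeros elsewhere. Define

$$z(\rho)=\frac18\Big(1+\frac{\rho}{\Lambda n_i}\Big)\in\Big[\frac18,\frac14\Big],\qquad0\le\rho\le1.$$

Start with $\rho_0=\|r_k\|$. Let $\rho_t$ be the nonnegative solution of $\rho+z(\rho)/(8\Lambda)=\rho_{t-1}$, or $0$ if there is none. Then $\rho_t\le\max\{0,\rho_{t-1}-\lambda\}$, so the sequence reaches $0$ within $64\Lambda$ stages.

We replace step $k$ by these stages. In stage $t$, first make the move

$$y_k-\rho_{t-1}u_k\ \longrightarrow\ y_k-\rho_tu_k-z(\rho_t)\xi_k$$

with color $i$. Then restore the flags in $F_i$ one at a time, using new colors $(\varphi,\pm)$. As in Lemma 2, these colors have $Q=0$. Increase the output by $\lambda\sigma_k$ during the first move of the first stage, and keep it constant in the other moves.

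Compare two moves of color $i$, coming from steps $k$ and $l$. Let them end with parameters $(\rho,z)$ and $(\bar\rho,\bar z)$. Let $\tau$ be the decrease of $\rho$ in the first move, and let $D=D(k,l)$. The vectors $u_k$ and $u_l$ vanish on $F_i$. Moreover,

$$\xi_k'(y_k-y_l)=D,\qquad \xi_k'\xi_l\ge n_i-2D.$$

The inner product in the definition of $Q$ is therefore at most

$$\tau u_k'(y_k-y_l)+\tau(\bar\rho-\rho)+n_iz(z-\bar z)-zD+2z\bar zD.$$

The second and third terms sum to $(z/(8\Lambda)-\tau)(\rho-\bar\rho)$. This is nonpositive, because $\tau\le z/(8\Lambda)$, with equality unless $\rho=0$. The last two terms sum to at most $-zD/2\le-\tau\Lambda D$. By (15), the inner product is at most

$$-\mathbf 1_{\{l<k\}}\frac{\tau}{\|r_k\|}\sigma_k(s_k-s_{l-1}).$$

This settles the moves that leave the output unchanged. In a first move, we have $\tau\ge\lambda\|r_k\|\ge\lambda\sigma_k$. Every earlier move comes from a step $l<k$, and the output term is then at most $\lambda^2\sigma_k(s_k-s_{l-1})$. Thus $Q\le0$ in all cases.

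All steps have norm at most $F+1$. Dividing points and outputs by $F+1$ completes the proof. ∎

### 4.3. The lower bound

Let $S(m,T)$ be the supremum of the strokes of clocks with at most $m$ colors and length at most $T$. Unit steps along a line, all of different colors, show that $\min\{m,T\}\le S(m,T)\le T$. For $T\ge2$, define

$$\Delta(m,T)=1-\frac{\log S(m,T)}{\log T}\in[0,1].$$

*Step 1 (derive a recursion).* Let $b=\lceil\log_2\bar m\rceil+1$, and let $p\ge1$ be an integer with $4pb+1\le m$. Put

$$H=128(pb+1)\big(2(b+1)\big)^p.$$

Start with a clock of one step and stroke $1$. Apply Lemma 2 a total of $p$ times, with $\Lambda=2K$, and then apply Lemma 3 once. This gives

$$S\big(m,HK^{p+1}\big)\ge\frac{S(\bar m,K)^p}{HK}.$$

If $S(\bar m,K)\le2$, the inequality is trivial, since its right side is at most $1$.

For $T\ge H^2$, take $K=\lfloor(T/H)^{1/(p+1)}\rfloor$. Since $H\ge2^{p+1}$, we have $K\ge2$ and $K^p\le T\le H^2K^{p+1}$. Taking logarithms yields

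$$\Delta(m,T)\le\Delta(\bar m,K)+\frac2p+\frac{3\log H}{\log T}. \tag{17}$$

*Step 2 (obtain a bound uniform in $T$).* For large $m$, choose $\bar m=m^2$ and $p=\lfloor\sqrt{\log m}\rfloor$. Then $4pb+1\le m$ and $\log H=\mathcal O(\sqrt{\log m}\,\log\log m)$. For every $T>m$, (17) applies and gives

$$\Delta(m,T)\le\Delta(m^2,K)+(\log m)^{-1/4},\qquad 2\le K<T.$$

For $T\le m$, we have $\Delta(m,T)=0$. Iterating until this case is reached, we obtain

$$\sup_T\Delta(m,T)\le\sum_{j\ge0}(2^j\log m)^{-1/4}\longrightarrow0\qquad(m\to\infty). \tag{18}$$

*Step 3 (let $T\to\infty$).* Put $\Delta_m=\limsup_{T\to\infty}\Delta(m,T)$. For large $m$, use (17) with $\bar m=2m$ and $p=\lfloor(m-1)/(4b)\rfloor$. This gives

$$\Delta_m\le\Delta_{2m}+\mathcal O(\log m/m).$$

Summing over $m,2m,4m,\dots$ and using (18), we find $\Delta_m=\mathcal O(\log m/m)$. By (14), $\Gamma_m(T)\ge\frac12T^{1-2\Delta(m,T)}$. This proves the lower bound for large $m$. The remaining values of $m$ are covered by increasing $c$. ∎

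## 5. Arbitrary sampling schemes for constraints

A window of iterations is *complete* if all of $1,\dots,m$ occur among its indexes $w_k$. We now measure the progress toward feasibility over such a window.

**Theorem 3.**

(a) *Let Assumptions 2 and 3 hold, and let $\epsilon>0$. The relaxed projections of any complete window of length $M$ map any point $x$ to a point $x^+$ with*

$$\mathrm d(x^+)\le\Big(1-\frac1\kappa\Big)\mathrm d(x),\qquad\kappa=C(n,m,\beta,\epsilon)\,\eta M^\epsilon. \tag{19}$$

*If $\beta_k=1$ for all $k$, one may also take $\kappa=C_m\eta M^{1-1/m}$, in any dimension.*

(b) *There is an absolute constant $c$ with the following property. For every $m\ge6$ and all sufficiently large $M$, some Euclidean space contains $m$ polyhedral cones that satisfy Assumption 3 with $\eta=6$, and for which exact projections in a suitable order satisfy*

$$\mathrm d(x_{jM})\ge\exp\big(-jM^{-1+c\log m/m}\big)\,\mathrm d(x_0)>0,\qquad j=1,2,\dots,$$

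*from some starting point $x_0$. The order has period $M$ and uses every cone.*

*Proof.* (a) Let $E$ be the sum of the squared steps in the window, and let $\Gamma$ be the factor given by Theorem 1 or Theorem 2. Just before a step $r$ that uses $X_i$, the distance to $X_i$ is at most $\|r\|/\beta$. Hence

$$\mathrm d^2(x)\le\eta\big(\sqrt\Gamma+1/\beta\big)^2E.$$

A step $r$ with parameter $\beta_k$ reduces the squared distance to $\Pi x$ by at least $(2/\beta_k-1)\|r\|^2$. Thus $\mathrm d^2(x^+)\le\mathrm d^2(x)-\beta E/2$. The two inequalities give (19).

(b) Apply Theorem 2 with $\lfloor(m-2)/2\rfloor$ colors and at most $(M-m)/2$ steps. After restricting to a subinterval and rescaling, we obtain a projection sequence $y_0,\dots,y_T$ with

$$\|y_T-y_0\|=1,\qquad 2\sum_k\|r_k\|^2\le M^{-1+c\log m/m}.$$

Close it into a loop by $y_{T+k}=y_T+y_0-y_k$, using a second copy of the colors.

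The Gaussian kernel is positive semidefinite [Sch38]. Hence there are unit vectors $\omega_k$ with $\omega_k'\omega_l=\exp(-\|y_k-y_l\|^2)$. Let $X_i$ be the convex cone generated by $\{\omega_l:w_l=i\}$. If $w_k=w_l$, then (4) gives

$$\|y_{k-1}-y_l\|^2\ge\|r_k\|^2+\|y_k-y_l\|^2.$$

Equivalently, $(\omega_{k-1}-e^{-\|r_k\|^2}\omega_k)'\omega_l\le0$, with equality for $l=k$. So the projection of $\omega_{k-1}$ onto $X_{w_k}$ is $e^{-\|r_k\|^2}\omega_k$. One loop therefore multiplies $x_0=\omega_0$ by a factor of at least $\exp(-M^{-1+c\log m/m})$.

Add the rays through $\omega_0$ and $\omega_T$ as two more sets, and visit each when the iterate lies on it. Assign the whole space to any unused indexes and visit them as well. Pad the period to length $M$ by repeating a projection. None of these additions moves the iterate.

It remains to check regularity. Suppose that $x$ is within $\delta$ of both rays, and let $t\omega_0$ be its projection onto the first. Since $\omega_0'\omega_T=1/e$, we have $t^2(1-e^{-2})\le4\delta^2$. Thus $\|x\|^2\le t^2+\delta^2\le6\delta^2$. This shows that $X=\{0\}$ and that $\eta=6$ is valid. ∎

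## 6. Convergence of constraint projection-proximal algorithms

We return to iteration (2), started at a deterministic point $x_1$. We measure the error by

$$\mathcal E(x)=f(x)-f^*+2L\,\mathrm d(x).$$

This function is convex. Since $f$ is $L$-Lipschitz, it bounds the sum of the optimality error $f(\Pi x)-f^*$ and the feasibility error $L\,\mathrm d(x)$.

We say that the order has *gaps $\mathcal O(k^\theta)$* if there is a finite constant $c$ such that the window $k,\dots,k+\lceil ck^\theta\rceil$ is complete for every $k\ge1$. The constant may depend on the sample path.

**Theorem 4 (almost sure convergence and rate of convergence).** *Let Assumptions 1, 2, and 3 hold.*

(a) *Let $\alpha_k=k^{-a}$ with $1/2<a\le1$, and let $0\le\theta<2a-1$. If the order has gaps $\mathcal O(k^\theta)$ with probability 1, then $x_k$ converges almost surely to a random point of $X^*$.*

(b) *Suppose that every window of length $M$ is complete. Let $\kappa$ be as in (19), let $D>0$ satisfy $D\ge\operatorname{dist}(x_1,X^*)$, and let $K\ge\kappa M$. With the constant stepsize $\alpha=D/(L\sqrt{\kappa MK})$,*

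$$\mathbf E\Big[\mathcal E\Big(\frac1K\sum_{k=1}^Kx_k\Big)\Big]\le32LD\sqrt{\frac{\kappa M}{K}}=\mathcal O\Big(LD\sqrt{\frac{\eta M^{1+\epsilon}}{K}}\Big).$$

*The implied constant depends only on $n$, $m$, $\beta$, and $\epsilon$.*

*Proof.* Write $G_k=G(v_k)$, and fix $x^*\in X^*$. We have $\|x_{k+1}-x^*\|\le\|z_k-x^*\|$ and $\|\bar x_k-x_k\|\le3\alpha_kG_k+2\,\mathrm d(x_k)$. The subgradient inequality gives

$$g_k'(x_k-x^*)\ge f_{v_k}(x_k)-f_{v_k}(x^*)-2G_k\|\bar x_k-x_k\|.$$

Expanding $\|z_k-x^*\|^2$ and taking conditional expectations, we obtain

$$\mathbf E\big[\|x_{k+1}-x^*\|^2\mid\mathcal F_k\big]\le\|x_k-x^*\|^2-2\alpha_k\mathcal E(x_k)+12\alpha_kL\,\mathrm d(x_k)+13\alpha_k^2L^2. \tag{20}$$

Partition time into windows $[k_j,k_{j+1})$, with $k_1=1$. Let $d_j=\mathrm d(x_{k_j})$, and let $B_j$ be the sum of $\alpha_kG_k$ over window $j$. Compare the iterates with the sequence that starts at $x_{k_j}$ and uses the same realized projections, but takes no subgradient steps. Relaxed projections are nonexpansive, so the two sequences stay within $B_j$ of each other. Consequently,

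$$\mathrm d(x_k)\le d_j+B_j\quad(k_j\le k<k_{j+1}),\qquad d_{j+1}\le(1-1/\kappa_j)\,d_j+B_j. \tag{21}$$

The second inequality holds if the window is complete, with $\kappa_j$ supplied by Theorem 3(a).

(a) Choose $\bar\theta>\theta$ and $\epsilon>0$ with $\bar\theta+\epsilon<2a-1$. Use windows of length $\lceil k_j^{\bar\theta}\rceil\le k_j$. With probability 1, all but finitely many are complete, and we may take $\kappa_j=C\eta k_j^\epsilon$. The weights $W_j=k_j^{\bar\theta+\epsilon-a}$ are nonincreasing, and

$$\mathbf E\Big[\sum_jW_jB_j\Big]\le2L\sum_kk^{\bar\theta+\epsilon-2a}<\infty.$$

For a complete window, (21) gives

$$W_jd_j/\kappa_j\le W_jd_j-W_{j+1}d_{j+1}+W_jB_j.$$

Hence $\sum_jk_j^{\bar\theta-a}(d_j+B_j)<\infty$ almost surely. By the first part of (21), $\sum_k\alpha_k\mathrm d(x_k)<\infty$ almost surely.

We now use the theorem of Robbins and Siegmund [RS71]. It states that if nonnegative adapted sequences satisfy $\mathbf E[Z_{k+1}\mid\mathcal F_k]\le Z_k-u_k+\mu_k$, with $\sum_k\mu_k<\infty$ almost surely, then $Z_k$ converges and $\sum_ku_k<\infty$ almost surely.

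Apply it to (20) for each $x^*$ in a countable dense subset of $X^*$. With probability 1, $\|x_k-x^*\|$ then converges for all $x^*\in X^*$, and $\liminf_k\mathcal E(x_k)=0$. So $\{x_k\}$ has a limit point in $X^*$. Its distance to that point converges, and the limit must be zero.

(b) Use windows of length $M$, truncating the last one at $K$. By (21), $\sum_jd_j\le\kappa(d_1+\sum_jB_j)$. Therefore

$$\mathbf E\Big[\sum_{k\le K}\mathrm d(x_k)\Big]\le2\kappa M(D+K\alpha L).$$

Sum (20), with $x^*$ the point of $X^*$ nearest to $x_1$, and use the convexity of $\mathcal E$. The expected error is at most

$$\frac{D^2}{2\alpha K}+12\kappa ML\Big(\frac DK+\alpha L\Big)+7\alpha L^2.$$

Substituting $\alpha$ and using $K\ge\kappa M$ completes the proof. ∎

For example, with $\alpha_k=1/k$ and any fixed $\delta>0$, gaps of order $k^{1-\delta}$ are admissible, whatever an adversary does between visits. The exponents in Theorem 4 cannot be improved, even without noise.

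**Proposition 1.** *Consider (2) with $m=2$, $f_v=f$, $\bar x_k=x_k$, and $\beta_k=1$.*

(a) *Let $\alpha_k=k^{-a}$ with $1/2<a\le1$, and let $\theta>2a-1$. There are a problem in dimension at most $3$ satisfying Assumptions 1 and 3, and an order with gaps $\mathcal O(k^\theta)$, for which $\{x_k\}$ does not converge.*

(b) *Let $K\ge M\ge2$, and fix any constant stepsize $\alpha>0$. There are a problem with $n=L=D=\eta=1$, and an order whose windows of length $M$ are complete, for which*

$$\mathcal E\Big(\frac1K\sum_{k=1}^Kx_k\Big)\ge\frac1{16}\sqrt{\frac MK}.$$

*Proof.* (b) If $\alpha\ge1/(2\sqrt{MK})$, take $f(x)=-x$, $X_1=(-\infty,0]$, $X_2=\Re$, and $x_1=0$. Use $X_1$ at every $M$th step and $X_2$ otherwise. The iterates cycle through $0,\alpha,\dots,(M-1)\alpha$, so the error of their average is at least $\alpha M/8$.

Otherwise, take $f(x)=\max\{-x,0\}$, $X_1=X_2=\Re$, and $x_1=-1$. At least $\sqrt{MK}$ of the first $K$ iterates are at most $-1/2$, and none exceeds $\alpha$. Their average is at most $-\frac14\sqrt{M/K}$.

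(a) If $a=1$, take the first example above and use $X_1$ only at the times $2^j$. The gaps are $\mathcal O(k)$, and both $0$ and $\log2$ are limit points.

Let $a<1$. We may decrease $\theta$ so that $2a-1<\theta<a$. Choose $p>1$ with $a+p(a-\theta)\le1$. In the variables $(u,\zeta_1,\zeta_2)$, let $X_i=\{\zeta_i\le0\}$ and

$$f=\lambda\big(\|(3+u,\zeta_1)\|_p+\|(3-u,\zeta_2)\|_p-\zeta_1-\zeta_2\big),$$

where $\lambda>0$ is small. Then $X^*=[-3,3]\times\{(0,0)\}$. Start at the origin, and use windows of length $\lceil k_j^\theta\rceil+1$. Let $A_j\le3$ be the sum of the stepsizes in window $j$.

In *mode 1*, use $X_2$ at every step of a window except the last, where $X_1$ is used. *Mode 2* exchanges the two sets. Begin in mode 1. At the end of a window, switch to mode 2 if $u\ge1$, and to mode 1 if $u\le-1$. The gaps are $\mathcal O(k^\theta)$.

As long as $|u|\le2$, we have $0\le\zeta_i\le6\lambda$. For small $\lambda$, a gradient step increases each $\zeta_i$ by an amount between $\lambda\alpha_k/2$ and $\lambda\alpha_k$. It changes $u$ by $\lambda\alpha_k(\chi_1-\chi_2)$, where

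$$\chi_i=1-\Big(1+\Big(\frac{\zeta_i}{3\pm u}\Big)^p\Big)^{-(p-1)/p}=\Theta(\zeta_i^p).$$

The plus sign is taken for $i=1$.

In mode 1, we have $\zeta_2\le\lambda\alpha_{k-1}$ at time $k\ge2$. The total decrease of $u$ due to $\chi_2$ is therefore $\mathcal O(\lambda^{p+1})$. Meanwhile, $\zeta_1$ grows throughout each window. So $\chi_1$ increases $u$ in window $j$ by at least a constant times $(\lambda A_j)^{p+1}$. The series $\sum_jA_j^{p+1}$ diverges, because it is comparable to $\sum_kk^{-a-p(a-\theta)}$.

Mode 1 thus ends in finite time, and by symmetry so does mode 2. Since $u$ changes by at most $3\lambda$ in a window, it stays in $[-2,2]$ for small $\lambda$. It crosses $[-1,1]$ infinitely often. ∎

## 7. Conclusions

For linearly regular constraints in a fixed Euclidean space, a bound on the gaps between visits is enough to analyze the stochastic constraint projection method. Under our assumptions, this information yields the sharp convergence threshold and the sharp exponent of the gap in the error bound. The reason is a subpolynomial displacement inequality for products of projections. In unrestricted dimension, the best factor is polynomial once the number of sets exceeds an absolute constant, and its exponent tends to one as that number grows.

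We do not know whether $T^\epsilon$ in Theorem 1 can be replaced by a power of $\log T$, or whether the logarithm in Theorem 2 is necessary. We have also left open the growth of $\Gamma_m(T)$ for small $m$ and the boundary case $\theta=2a-1$ with $a<1$.
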